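\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\costO}{\Cost_{\mathrm{OPT}}}

\title{A Short Proof for Message-Optimal\\ Balanced Assignment on Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents on a ring holds some items, and each item has one of
$m\ge n$ colors. The colors must be divided evenly among the agents so
that few items have to move. De Marco, Leoncini and Montangero gave a
deterministic $3$-approximation algorithm for synchronous rings that
takes $O(n\log p)$ rounds and, for $m$ polynomial in $n$, $O(mn)$
messages. Here $p$ is the largest number of items of one color at one
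agent. We prove this result with a simpler algorithm and analysis. The
agents find a nearly largest holder of each color, and each agent then
balances this assignment locally. Under the same assumptions, the proof
gives ratio $2+\epsilon$ in $O(n+\epsilon^{-1}\log p)$ rounds, for
$0<\epsilon\le1$, and it has an asynchronous counterpart. We also reprove
the $\Omega(mn)$ message lower bound for deterministic exact algorithms,
and extend it to deterministic approximation algorithms in which every
agent learns the whole assignment. On synchronous rings the lower bound
assumes that $n^{O(1)}$ rounds are used when $p\le n$; without a time
limit it is false.

\medskip\noindent
{\bf keywords:} distributed algorithms; balanced assignment; message
complexity; ring.
\end{abstract}

\section{Introduction}

Colored items are scattered among agents that form a ring. Each color is
to be given to one agent, who will collect all the items of that color.
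The agents should receive equally many colors, as far as possible, and
few items should change hands. This problem was posed by De Marco,
Leoncini and Montangero~\cite{DLM06,DLM}.

Formally, there are $n\ge2$ agents $a_0,\dots,a_{n-1}$ and $m\ge n$ colors
$0,\dots,m-1$. Agent $a_i$ starts with $Q_{j,i}$ items of color $j$, where
$Q_{j,i}$ is a nonnegative integer. Write $m=qn+s$ with $0\le s<n$, and let
$p$ be the largest $Q_{j,i}$ (or $2$, if that is larger).

\begin{definition}[Balanced coloring]
A map $\pi:\{0,\dots,m-1\}\to\{0,\dots,n-1\}$ is a \emph{balanced coloring}
if it gives $q+1$ colors to some $s$ agents and $q$ colors to each of the
others.
\end{definition}

\begin{definition}[Cost]
The \emph{cost} of $\pi$ is the number of items that it moves,
\[
 \Cost(\pi)=\sum_j\sum_{i\ne\pi(j)}Q_{j,i}.
\]
The least cost of a balanced coloring is $\costO$. An algorithm has
\emph{ratio} $\rho$ if it always finds a balanced coloring of cost at most
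$\rho\cdot\costO$.
\end{definition}

\paragraph{Motivations.}
The problem arises when agents gather data independently and must then
regroup it by category. Sending the whole matrix $Q$ to one agent is
expensive, so one asks how little of it must be communicated. Our proof
rests on the observation that one rounded entry per color is enough.

\paragraph{The model.}
We use the model of~\cite{DLM}. Algorithms are deterministic and the ring
is oriented. The agents have distinct $O(\log n)$-bit identifiers and
start together. Each knows $n$, the set of colors and its own items, but
not $p$. A \emph{basic message} has $O(\log n)$ bits and costs one unit.
A longer message of $B$ bits may also be sent in one step, and counts as
$\Theta(B/\log n)$ basic messages.

On a synchronous ring the agents share a clock. A message sent in round
$r$ arrives in round $r+1$ and can be forwarded in that round. On an
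asynchronous ring the agents react only to starting and to receiving
messages. Delays are finite but arbitrary, and time is measured in units
of the longest delay.

\paragraph{Outline of the results.}
The main theorem of~\cite{DLM} gives ratio $3$ on a synchronous ring in
$O(n\log p)$ rounds, with $O(mn\log m/\log n)$ basic messages. This is
$O(mn)$ for $m$ polynomial in $n$. We obtain it as the case $\epsilon=1$
of Theorem~\ref{t:main}, which gives ratio $2+\epsilon$ in
$O(n+\epsilon^{-1}\log p)$ rounds with the same number of messages.

The algorithm of~\cite{DLM} builds the coloring greedily, one weight class
at a time. For each class the agents first decide whether to skip it, and
then claim colors subject to their remaining capacities. The analysis
needs an exchange lemma and a decomposition into cycles of the colors on
which the greedy and optimal solutions differ.

We separate communication from balancing. The ring only computes one
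maximum per color, independently for different colors
(Section~\ref{s:alg}). Balance is restored locally, by sorting
(Section~\ref{s:central}). The ratio then follows from one inequality per
color, which does not involve balance at all (Section~\ref{s:approx}).
These three sections are the entire proof of the upper bound.

Section~\ref{s:lower}, which is independent of them, proves the
$\Omega(mn)$ lower bound. It covers exact algorithms, as in~\cite{DLM}, and
also approximation algorithms in which every agent learns the whole
coloring, as in ours. On synchronous rings it assumes a polynomial time
bound. No time bound is stated for this result in~\cite{DLM}, but we show
that one is needed.

\section{Related problems and centralized version}
\label{s:central}

When one agent knows $Q$, the problem is a weighted bipartite assignment
problem and can be solved in polynomial time~\cite{CH,Kuhn}. The first
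distributed algorithm~\cite{DLM06} has ratio $2+\epsilon$ but assumes that
$p$ is known. This assumption was removed in~\cite{DLM}, and arbitrary
networks were studied later in~\cite{DLMM}. Our remarks on earlier proofs
refer to the arXiv version of~\cite{DLM}.

Several of our ingredients are known. The division into three phases, the
geometric weight classes, the use of silent rounds, and the pairing of
distant agents in the lower bound come from~\cite{DLM}. Computing a maximum
along a chain by encoding values as waiting times is the pipeline
technique described by Santoro~\cite{San}. Solving an unconstrained
problem and then repairing the solution is a familiar method in fair
clustering and fair rank aggregation~\cite{Ber,CDKS}. The lower bound uses
a standard fooling set~\cite{KN} on many disjoint cuts, in the spirit
of~\cite{Tiw}. Our contribution is the reduction of the present problem to
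the following summary of its input.

\begin{definition}[Summary]
Let $b\ge1$. A \emph{$b$-summary} of $Q$ specifies, for each color $j$, a
\emph{home} $h(j)\in\{0,\dots,n-1\}$ and a \emph{weight} $w_j\ge0$ such that
\begin{equation}\label{e:summary}
 w_j\le Q_{j,h(j)}\qquad\text{and}\qquad Q_{j,i}\le b\,w_j\quad\text{for all }i.
\end{equation}
The weight that a coloring $\pi$ sends away from home is
\[
 d(\pi)=\sum_{j:\ \pi(j)\ne h(j)}w_j .
\]
A \emph{closest coloring} is a balanced coloring that minimizes $d$.
\end{definition}

\begin{lemma}\label{l:sort}
Given a summary, a closest coloring can be found by sorting.
\end{lemma}

\begin{proof}
For each agent, list the colors whose home it is by nonincreasing weight.
Leave the first $q$ colors of each list at home. Among the colors in
position $q+1$ of their lists, also leave the $s$ heaviest at home. In both
steps, take all the candidates if there are too few. Choose $s$ agents,
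including all those that now have $q+1$ colors, and give them quota $q+1$.
Give the others quota $q$. The quotas sum to $m$, so the remaining colors
exactly fill the vacancies. Make all free choices in order of index.

In any balanced coloring, the weight left at home at an agent is at most
the weight of the first $q$ colors of its list, plus, for at most $s$
agents, the weight of the next color. Our coloring attains the largest
total that this allows, so it minimizes $d$.
\end{proof}

\section{Lower bound on message complexity}
\label{s:lower}

In this section we fix an algorithm of one of two kinds:
\begin{itemize}
\item[(a)] it finds an optimal balanced coloring, and each agent outputs at
least its own colors;
\item[(b)] it has a finite ratio, and each agent outputs the whole coloring.
\end{itemize}
Since the bound is asymptotic, let $n\ge12$. Give $a_i$ the identifier $i$,
and put $k=\lfloor n/4\rfloor$ and $N=kq$. Call $a_0,\dots,a_{k-1}$ the
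\emph{left} agents and $a_{2k},\dots,a_{3k-1}$ the \emph{right} agents. No
other agent will hold items. We write $(x,y)$ for the instance in which the
left agents have input $x$ and the right agents have input $y$.

For $0\le t<k$, \emph{cut $t$} consists of the two links that join the arc
$a_{k+t},\dots,a_{3k-1+t}$ to the rest of the ring. These $k$ cuts are
disjoint, and each separates the left agents from the right agents. The
\emph{transcript} of a complete execution on a cut lists the messages
crossing the cut in order of delivery. Each is listed with its link, its
direction and, on a synchronous ring, its round.

\begin{lemma}\label{l:splice}
Suppose that executions $E$ on $(x,y)$ and $E'$ on $(x',y')$ have the same
transcript on a cut. Then there is an execution on $(x,y')$ in which the
left side of the cut behaves as in $E$ and the right side as in $E'$.
\end{lemma}

\begin{proof}
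On a synchronous ring this follows by induction on the rounds. On an
asynchronous ring, perform the deliveries across the cut in their common
order. Before, between and after them, insert the other events of the left
side as in $E$ and those of the right side as in $E'$. Each message is sent
before it is delivered, because this holds in the execution that its
sender follows.
\end{proof}

\begin{lemma}\label{l:family}
There is a family of at least $n^{N/8}$ instances with $p\le n$ such that,
on each cut, executions on different instances have different transcripts.
\end{lemma}

\begin{proof}
Only the first $N$ colors will have items.

(a) Split these colors into $k$ groups of $q$. For
$x,y\in\{1,\dots,n\}^N$ and a color $j$ of group $i$, where $0\le i<k$, give
$x_j$ items of color $j$ to $a_i$ and $y_j$ to $a_{2k+i}$. Assigning each of
the $N$ colors to a largest holder gives no agent more than $q$ colors, so
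it extends to a balanced coloring. This minimizes the cost of every color
separately. Hence every optimal coloring assigns each of the $N$ colors to
a largest holder.

Take the $n^N$ instances $(x,x)$. Suppose that $(x,x)$ and $(y,y)$ share a
transcript and that $x_j>y_j$ for some $j$. Apply Lemma~\ref{l:splice} in
both orders. On $(x,y)$ the left holder must take $j$, and on $(y,x)$ the
right holder must take $j$. Each behaves there as it does on $(x,x)$. So
both take $j$ on $(x,x)$, a contradiction.

(b) Split the $N$ colors into $q$ groups of $k$. Create one item of each
color, and distribute each group bijectively among the left agents. There
are $(k!)^q\ge k^{N/2}\ge n^{N/8}$ such instances. Each has $\costO=0$, so
the algorithm must leave every item in place, and the output of a right
agent determines the instance. But the right side of a cut holds no items,
so by Lemma~\ref{l:splice} equal transcripts would give an execution on one
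instance with the output for another.
\end{proof}

\begin{theorem}\label{t:lower}
Let $m\ge n$, and consider a deterministic algorithm of kind (a) or (b).
If the ring is synchronous, assume that the algorithm stops within
$n^{O(1)}$ rounds whenever $p\le n$. Then it uses $\Omega(mn)$ basic
messages on some instance with $p\le n$.
\end{theorem}

\begin{proof}
Fix one execution for each instance of the family. Break the messages into
pieces of at most $\lceil\log n\rceil$ bits, marking the last piece of each.
The number of pieces is within a constant factor of the message cost. A
piece, with its mark, link, direction and round (if any), is one of fewer
than $n^c$ symbols, for a constant $c$. Padding with a blank symbol shows
that at most $n^{N/16}$ transcripts on a cut have at most $N/(16c)$ pieces.

The family has size $F\ge\max\{4,n^{N/8}\}$, so $n^{N/16}\le\sqrt F\le F/2$.
Thus, on each cut, at least half of the executions send more than $N/(16c)$
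pieces. Summing over the $k$ disjoint cuts, the average execution sends at
least $kN/(32c)=\Omega(n^2q)=\Omega(mn)$ pieces.
\end{proof}

The time limit cannot simply be dropped. On a synchronous ring, two one-bit
messages sent $z$ rounds apart convey any positive integer $z$. After
electing a leader with $O(n\log n)$ messages~\cite{HS}, the agents can use
this device to accumulate $Q$ in one lap and distribute an optimal coloring
in another. The total is $O(n\log n)$ messages, whatever $m$ is.

\section{A distributed message-optimal algorithm}
\label{s:alg}

Fix a rational $b>1$. The \emph{level} $\ell_{j,i}$ is the least integer
$\ell\ge0$ with $Q_{j,i}<b^{\ell}$. Put $W(0)=0$ and $W(\ell)=b^{\ell-1}$ for
$\ell\ge1$. Since the entries of $Q$ are integers,
\[
 W(\ell_{j,i})\le Q_{j,i}\le b\,W(\ell_{j,i}).
\]
The function $W$ is increasing. We therefore get a $b$-summary by letting
$h(j)$ be any $i$ that maximizes $\ell_{j,i}$, and setting
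$w_j=W(\ell_{j,h(j)})$. The largest of all levels, $\lambda$, is at most
$1+\log_b p$.

It is enough to tell all agents the same $h(j)$ and $\ell_{j,h(j)}$ for
every $j$. Each agent then applies Lemma~\ref{l:sort} on its own, and all
obtain the same closest coloring.

\subsection{Synchronous ring}

Levels are never written in messages. A higher level is signalled by
speaking earlier. All messages travel clockwise and carry a tag giving
their type. Those that an agent sends in the same round are packed
together.

\medskip\noindent{\bf Algorithm {\tt Sync-Summary}}

\medskip\noindent{\bf Phase 1.}
Every identifier travels $n-1$ links with a hop counter. The agent with the
smallest identifier becomes $a_0$, and the counter of that identifier tells
each $a_i$ its label $i$. This takes $n$ rounds and fewer than $n^2$ basic
messages. The agents then restart their count of rounds from $0$.

\medskip\noindent{\bf Phase 2.}
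A token starts at $a_0$ in round $0$. Each $a_i$ passes it on as soon as it
has the token and the round number is at least $\max_j\ell_{j,i}$. Let $L$
be the round in which the token returns to $a_0$. It is then relayed,
without delay, as far as $a_{n-1}$.

\begin{lemma}\label{l:bound}
We have $\lambda\le L\le\lambda+n$, and $a_i$ knows $L$ by round $L+i$.
\end{lemma}

\begin{proof}
An agent with level $\lambda$ does not release the token before round
$\lambda$. By induction on $i$, agent $a_i$ releases it by round
$\lambda+i$. On the second lap $a_i$ receives it in round $L+i$, and
subtracts $i$.
\end{proof}

\noindent{\bf Phase 3.}
The following rule is run for all colors in parallel. The \emph{deadline} of
$a_i$ for color $j$ is round $2L+i-\ell_{j,i}$. By Lemma~\ref{l:bound} this
is at least $L+i$, so $a_i$ knows it in time.
\begin{quote}
If a proposal for color $j$ reaches $a_i$ by its deadline, $a_i$ forwards it
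at once. Otherwise $a_i$ sends the proposal $(j,i)$ at its deadline, and
ignores any proposal for $j$ that comes later.
\end{quote}
The pair sent by $a_{n-1}$ is tagged as a \emph{result} instead of a
proposal, and is relayed without delay through $a_0,\dots,a_{n-1}$. We write
it as $(j,h(j))$.

\begin{lemma}\label{l:race}
For each color $j$, agent $a_i$ sends exactly one pair $(j,g)$ under this
rule. The label $g$ has the largest level $\ell_{j,g}$ among $0,\dots,i$, and
the pair is sent in round $2L+i-\ell_{j,g}$.
\end{lemma}

\begin{proof}
Agent $a_0$ receives no proposal, so the claim holds for $i=0$. If it holds
for $i-1$, the proposal $(j,g)$ reaches $a_i$ in round $2L+i-\ell_{j,g}$.
This meets the deadline exactly when $\ell_{j,g}\ge\ell_{j,i}$. In that case
$a_i$ forwards $(j,g)$ in the same round. Otherwise $i$ has the largest level
so far, and $a_i$ sends $(j,i)$ in round $2L+i-\ell_{j,i}$.
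\end{proof}

\begin{theorem}\label{t:sync}
Let $m\ge n$. Algorithm {\tt Sync-Summary} gives all agents the same
$b$-summary in $O(n+\log_b p)$ rounds, using $O(mn\log m/\log n)$ basic
messages.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:race}, $h(j)$ has the largest level for color $j$, and the
result $(j,h(j))$ reaches $a_i$ in round $2L+n+i-\ell_{j,h(j)}$. Since $a_i$
knows $L$, $n$ and $i$, it learns $\ell_{j,h(j)}$ as well. Including Phase~1,
the number of rounds is at most $3n+2L\le5n+2\lambda$.

Phases 1 and 2 use $O(n^2)$ basic messages, which is $O(mn)$. In Phase~3,
each link carries at most two pairs per color, and a pair has $O(\log m)$
bits.
\end{proof}

\subsection{Asynchronous ring}

Without a clock, the levels are written down.

\medskip\noindent{\bf Algorithm {\tt Async-Summary}}

\medskip\noindent
Run Phase~1, which an agent completes when it has seen all $n$ identifiers.
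Then $a_0$ sends the list of pairs $(0,\ell_{j,0})$, in order of $j$. Each
later $a_i$ replaces the $j$th pair by $(i,\ell_{j,i})$ whenever this raises
its level, and passes the list on. A second lap gives the final list to
everyone.

\begin{theorem}\label{t:async}
Let $m\ge n$ and fix $b>1$. Algorithm {\tt Async-Summary} gives all agents
the same $b$-summary in $O(n)$ time, using $O(mn(1+\log\log p/\log n))$ basic
messages. With the counts $Q_{j,i}$ in place of the levels, it gives a
$1$-summary using $O(mn(1+\log p/\log n))$ basic messages.
\end{theorem}

\begin{proof}
The final list contains a maximum for each color and a label that attains
it. The list crosses at most $2n$ links. Each of its $m$ pairs has
$O(\log n+\log\log p)$ bits, or $O(\log n+\log p)$ bits if counts are used.
Phase~1 adds $O(n)$ time and $O(n^2)$ basic messages.
\end{proof}

\section{Approximation factor of the algorithms}
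\label{s:approx}

It remains to show that a closest coloring is cheap for the true input.

\begin{lemma}\label{l:key}
If $\pi$ is a closest coloring for a $b$-summary of $Q$, then
$\Cost(\pi)\le2b\cdot\costO$.
\end{lemma}

\begin{proof}
Let $\sigma$ be an optimal balanced coloring. Whenever $\sigma(j)\ne h(j)$,
it moves the $Q_{j,h(j)}\ge w_j$ items at the home of $j$. Hence
\[
 d(\pi)\le d(\sigma)\le\Cost(\sigma).
\]
By~\eqref{e:summary}, for every color $j$,
\[
 Q_{j,\sigma(j)}-Q_{j,\pi(j)}\le
 \begin{cases}
  b\,w_j      &\text{if }\pi(j)\ne h(j),\\
  (b-1)\,w_j  &\text{if }\pi(j)=h(j)\ne\sigma(j),\\
  0           &\text{if }\pi(j)=h(j)=\sigma(j).
 \end{cases}
\]
The left sides add up to $\Cost(\pi)-\Cost(\sigma)$. Therefore
\[
 \Cost(\pi)-\Cost(\sigma)\le b\,d(\pi)+(b-1)\,d(\sigma)
 \le(2b-1)\,\Cost(\sigma).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:main}
Let $m\ge n$, and let $0<\epsilon\le1$ be rational. On a synchronous ring,
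without knowing $p$, all agents can deterministically compute the same
balanced coloring of cost at most $(2+\epsilon)\costO$. They use
$O(n+\epsilon^{-1}\log p)$ rounds, $O(mn\log m/\log n)$ basic messages, and
local computation polynomial in the input size and $1/\epsilon$.

If $m$ is polynomial in $n$, the number of basic messages is $O(mn)$. For
fixed $\epsilon$, this is optimal among the algorithms of kind (b) covered by
Theorem~\ref{t:lower}.
\end{theorem}

\begin{proof}
We may round $\epsilon$ down to a power of $1/2$. Take $b=1+\epsilon/2$, so
that $\log_b p=O(\epsilon^{-1}\log p)$. Compute a $b$-summary by
Theorem~\ref{t:sync} and a closest coloring by Lemma~\ref{l:sort}. By
Lemma~\ref{l:key}, its cost is at most $(2+\epsilon)\costO$. For fixed
$\epsilon$, the algorithm is of kind (b) and takes $O(n)$ rounds when
$p\le n$, so Theorem~\ref{t:lower} applies to it.
\end{proof}

Using Theorem~\ref{t:async} in place of Theorem~\ref{t:sync} gives the
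following.

\begin{corollary}\label{c:async}
Let $m\ge n$ and fix $\epsilon>0$. On an asynchronous ring, in $O(n)$ time,
one can achieve ratio $2+\epsilon$ with $O(mn(1+\log\log p/\log n))$ basic
messages, or ratio $2$ with $O(mn(1+\log p/\log n))$ basic messages.
\end{corollary}

For $m$ polynomial in $n$, the first bound implies the asynchronous bound
$O(mn+n\log p/\log n)$ of~\cite{DLM}. Indeed, if $\log p\le m^2$, then
$\log\log p=O(\log n)$. Otherwise
$m\log\log p\le\sqrt{\log p}\,\log\log p=O(\log p)$. The second bound implies
the $2$-approximation result of~\cite{DLM}, which uses $O(mn\log p)$
messages.

These results do not require $n$ to divide $m$. When it does not, the
agents that receive an extra color must be chosen in view of the input, as
they are in Lemma~\ref{l:sort}. The algorithm of~\cite{DLM} chooses them by
label, always giving $a_0$ only $q$ colors, and this can violate the claimed
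ratio. For instance, let $m=n+1$, with one item of each color, two items at
$a_0$ and one at every other agent. Then $\costO=0$, but that algorithm must
move an item.

Finally, the factor $2b$ is tight for our algorithms.

\begin{example}
Let $n=m=2$, and let $u=\lceil b^r\rceil$ and $v=\lceil b^{r+1}\rceil-1$ for a
large integer $r$. These two numbers have the same level. Put $Q_{0,0}=u$,
$Q_{0,1}=Q_{1,0}=v$ and $Q_{1,1}=0$. Both colors get home $0$ and the same
weight, so $a_0$ keeps color $0$ and the cost is $2v$. The other balanced
coloring costs $u$. The ratio $2v/u$ tends to $2b$ as $r$ grows.
\end{example}

\section{Conclusion}

Up to a factor of $2+\epsilon$, balanced color assignment reduces to finding
one approximate maximum per color. The ring is used only to compute these
maxima. The proof of Lemma~\ref{l:key} uses only that $\pi$ minimizes $d$
over a family of colorings containing $\sigma$. It therefore applies
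unchanged to prescribed quotas, or to any other constraint known to all the
agents.

We have not determined the message complexity of approximation when each
agent needs to learn only its own colors. Theorem~\ref{t:lower} does not
cover that case, and neither does the lower bound argument of~\cite{DLM}.

\end{document}
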